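\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[top=35mm, bottom=25mm, left=30mm, right=30mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{{\bf A Short Convergence Proof for the Inexact Proximal Unadjusted Langevin Algorithm via Trial Points}}
\author{Claude}
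\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit iPULA, the inexact proximal Langevin sampler of Ghaderi, Kabgani, Moreau, and Ahookhosh for nonsmooth strongly convex potentials. Its two main guarantees are an objective-gap bound and a Wasserstein bound. Earlier proofs treat the method as perturbed gradient descent, and so depend on the smoothness and strong convexity of the Moreau envelope. We prove both guarantees from the definitions, by inserting trial points into the minimum that defines the envelope. The objective-gap bound takes one trial point and one Cauchy--Schwarz inequality, with no gradient, optimality condition, descent lemma, or Polyak--\L ojasiewicz inequality. The Wasserstein bound takes two trial points and the usual coupling. Both results hold for more step-sizes, and with smaller constants, than originally stated.
\end{abstract}

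\section{Introduction}\label{sec:intro}

Langevin algorithms sample from a density proportional to $e^{-\U}$ by adding Gaussian noise to gradient steps on the potential $\U$. In many Bayesian models, such as those with sparsity or total variation priors, the potential has no gradient. Proximal Langevin methods handle these models by replacing $\U$, or its nonsmooth part, with a Moreau envelope; see, e.g., \cite{DMP,Pereyra}.

Each iteration then involves a minimization problem, which can often be solved only approximately. The effect of this error has been studied for several schemes \cite{Benko,EKS,GKMA}. We are concerned with the inexact proximal unadjusted Langevin algorithm (iPULA) of Ghaderi, Kabgani, Moreau, and Ahookhosh \cite{GKMA}. They prove linear convergence up to a bias in two senses: for the expected envelope gap \cite[Theorem~4.1]{GKMA} and, given an estimate for the exact chain, in Wasserstein distance \cite[Theorems~4.4 and~4.9]{GKMA}. We give a simpler proof of both.

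\subsection{Related work: Proofs for inexact methods and key question}\label{sec:related}

The available proofs view iPULA as a gradient method on the envelope $\U_\gamma$.
\begin{itemize}[leftmargin=*]
\item {\bf Descent arguments} control the objective gap. The proof in \cite{GKMA} applies the descent lemma, estimates the two terms containing the gradient error, and concludes with the Polyak--\L ojasiewicz inequality. The shortest earlier argument we know is that of Ajalloeian and Stich for biased stochastic gradients \cite[Lemma~2 and Theorem~6]{AS}. It follows the same plan, applies to $\U_\gamma$, and gives better constants.
\item {\bf Coupling arguments} control the Wasserstein distance. Two processes share the same noise, and the gradient step of a smooth strongly convex function contracts the distance between them. This is the approach of \cite{GKMA}, and of Dalalyan and Karagulyan for general inaccurate gradients \cite[Theorem~4]{DK}.
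\end{itemize}

{\bf Prerequisites of existing proofs.} To be applied to iPULA, both arguments need two results on the envelope: that it has a Lipschitz gradient, and that it inherits strong convexity from $\U$ with an explicit modulus \cite[Facts~3.2 and~3.3]{GKMA}. The descent argument needs two more, the descent lemma and the Polyak--\L ojasiewicz inequality, which introduce $\norm{\nabla\U_\gamma}^2$ and then eliminate it. Yet the algorithm only averages two points and adds noise. This suggests the following question:

``{\it Can the convergence of iPULA be read directly from the definitions of the Moreau envelope and of strong convexity?}''

\subsection{Contribution}

It can, and none of the four results above is needed.
\begin{itemize}[leftmargin=*]
\item ({\bf Objective gap from one trial point.}) We bound $\U_\gamma(x_{k+1})$ using a point on the segment from the proximal point of $x_k$ to the minimizer. Strong convexity gains a quadratic term, the Cauchy--Schwarz inequality loses the same term, and what remains is the desired recursion; see Theorem~\ref{thm:gap}. Two earlier ideas lie behind this choice. Davis and Drusvyatskiy test the envelope at a new iterate with the previous proximal point \cite[proof of Theorem~2.1]{DD}. Nesterov restricts a proximal subproblem to a segment ending at the minimizer \cite{Nesterov}; see also \cite{Mairal,RT}. Our contribution is to combine them so that one inequality handles the averaging and the oracle error together.
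\item ({\bf Wasserstein bound from two trial points.}) We keep the coupling of \cite{GKMA}, but obtain the contraction by moving two proximal points toward each other; see Proposition~\ref{prop:contraction} and Theorems~\ref{thm:transfer} and~\ref{thm:w2}. The ingredients of this part are known. They are the cocoercivity of the proximal map \cite[Proposition~2.1]{MV} and its description by a disk \cite{RHY}; see also \cite[Proposition~5]{BRT}. We prove what we use, and the saving is that the regularity of the envelope is bypassed.
\end{itemize}

\section{Preliminaries and notation}\label{sec:prelim}

We work in $\R^n$ with the Euclidean norm and write $\Nz:=\{0,1,2,\dots\}$. A function $h:\R^n\to\R\cup\{+\infty\}$ is \textit{$\sigma$-strongly convex} if, whenever $h(p)$ and $h(u)$ are finite and $t\in[0,1]$,
\begin{equation}\label{eq:sc}
h\bigl((1-t)p+tu\bigr)\le(1-t)h(p)+t\,h(u)-t(1-t)\frac{\sigma}{2}\norm{p-u}^2 .
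\end{equation}
For scalars $\alpha_i$, vectors $v_i$, and weights $w_i>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Bigl\|\sum_i\alpha_iv_i\Bigr\|^2\le\Bigl(\sum_i\frac{\alpha_i^2}{w_i}\Bigr)\Bigl(\sum_iw_i\norm{v_i}^2\Bigr).
\end{equation}
The law of a random vector $X$ is $\Law(X)$. The \textit{Wasserstein distance} $\W(\mu,\nu)\in[0,+\infty]$ is the infimum of $(\E\norm{X-Y}^2)^{1/2}$ over all pairs with $\Law(X)=\mu$ and $\Law(Y)=\nu$. It satisfies the triangle inequality \cite[Chapter~6]{Villani}.

\section{Problem setup and Moreau envelope}\label{sec:setup}

Our standing hypothesis is contained in \cite[Assumption~3.1]{GKMA}.

\begin{assumption}[\textbf{Baseline assumption}]\label{ass:base}
The potential $\U:\R^n\to\R\cup\{+\infty\}$ is $\sigma$-strongly convex with $\sigma>0$, bounded below, lower semicontinuous, and finite somewhere.
\end{assumption}

Fix a smoothing parameter $\gamma>0$ and a step-size $\eta>0$, and set
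\[
L_\gamma:=\frac1\gamma,\qquad m_\gamma:=\frac{\sigma}{1+\gamma\sigma},\qquad \theta:=L_\gamma\eta,\qquad \lambda:=m_\gamma\eta .
\]
These symbols are only abbreviations. They satisfy $0<\lambda<\theta$ and
\begin{equation}\label{eq:id}
\theta-\lambda=\frac{\theta}{1+\gamma\sigma}=\frac{\lambda}{\gamma\sigma}.
\end{equation}

\subsection{Proximal operator and Moreau envelope}

The \textit{Moreau envelope} of $\U$ is
\begin{equation}\label{eq:env}
\U_\gamma(x):=\min_{z\in\R^n}\left\{\U(z)+\frac{1}{2\gamma}\norm{x-z}^2\right\}.
\end{equation}
The function in braces is lower semicontinuous, coercive, and strictly convex, so it has a unique minimizer, the \textit{proximal point} $P(x)$. Every $z$ yields an upper bound on $\U_\gamma(x)$, and we call a point used in this way a \textit{trial point}. The smoothed target is the probability measure $\pi_\gamma\propto e^{-\U_\gamma}$.

The next proposition serves the Wasserstein bounds. The objective-gap argument is independent of it.

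\begin{proposition}[\textbf{Contraction of the averaged proximal map}]\label{prop:contraction}
Under Assumption~\ref{ass:base}, the map $T(x):=(1-\theta)x+\theta P(x)$ is Lipschitz with constant
\begin{equation}\label{eq:r}
r:=\max\{1-\lambda,\ \theta-1\}.
\end{equation}
\end{proposition}
\begin{proof}
Let $d:=x-x'$, $b:=P(x)-P(x')$, and $t\in(0,1)$. Use the trial point $P(x)-tb$ at $x$ and the trial point $P(x')+tb$ at $x'$. Adding the two bounds and applying \eqref{eq:sc} to both trial points, we get
\[
0\le-t(1-t)\sigma\norm{b}^2+\frac1\gamma\left(t\inner{d-b}{b}+t^2\norm{b}^2\right).
\]
Multiplying by $\gamma/t$ and letting $t\downarrow0$ gives
\begin{equation}\label{eq:coco}
(1+\gamma\sigma)\norm{b}^2\le\inner{d}{b}.
\end{equation}
With $c:=1/(2+2\gamma\sigma)$, this says that $\norm{b-cd}\le c\norm{d}$. Since $2\theta c=\theta-\lambda$ by \eqref{eq:id},
\[
\norm{T(x)-T(x')}=\norm{(1-\theta+\theta c)d+\theta(b-cd)}\le\bigl(|1-\theta+\theta c|+\theta c\bigr)\norm{d}=r\norm{d}.\qedhere
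\]
\end{proof}

\subsection{Inexact proximal oracle}

At the current point $x_k$, an inner solver returns an approximation $y_k$ of $P(x_k)$. The solver may be randomized and may use the past iterates. Its error is measured by
\begin{equation}\label{eq:delta}
\delta_k:=\frac1\gamma\norm{y_k-P(x_k)}.
\end{equation}

\begin{remark}[\textbf{Gradient notation}]
In \cite{GKMA}, the error $\delta_k$ and the chains below are also written in terms of $\nabla\U_\gamma$. The two notations agree by Moreau's formula $\nabla\U_\gamma(x)=g(x):=(x-P(x))/\gamma$, which enters none of our estimates. To verify it, use the trial points $P(x)$ at $x+h$ and $P(x+h)$ at $x$:
\[
\inner{g(x+h)}{h}-\tfrac{1}{2\gamma}\norm{h}^2\le\U_\gamma(x+h)-\U_\gamma(x)\le\inner{g(x)}{h}+\tfrac{1}{2\gamma}\norm{h}^2 .
\]
The formula follows because $g$ is continuous by \eqref{eq:coco}.
\end{remark}

\section{Inexact proximal unadjusted Langevin algorithm}\label{sec:ipula}

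After computing $y_k$, iPULA \cite[Algorithm~1]{GKMA} draws $\Z_k\sim\mathcal N(0,I_n)$ independently of everything computed so far, and sets
\begin{equation}\label{eq:ipula}
x_{k+1}=(1-\theta)x_k+\theta y_k+\sqrt{2\eta}\,\Z_k,\qquad k\in\Nz .
\end{equation}
We begin with the objective gap. For $x^\star\in\argmin\U_\gamma$, let
\[
a_k:=\E\left[\U_\gamma(x_k)-\U_\gamma(x^\star)\right]\in[0,+\infty].
\]
Throughout, $\{\tau_k\}_{k\in\Nz}$ is a deterministic sequence of nonnegative tolerances.

\begin{theorem}[\textbf{Objective-gap bound}]\label{thm:gap}
Let Assumption~\ref{ass:base} hold, let $\eta\in(0,1/L_\gamma)$, and let $\E[\delta_k^2]\le\tau_k^2$ for all $k\in\Nz$. Then, for all $k\in\Nz$,
\begin{equation}\label{eq:gap}
a_{k+1}\le(1-m_\gamma\eta)\left(a_k+\frac{\eta\,\tau_k^2}{2(1-L_\gamma\eta)}\right)+\eta L_\gamma n .
\end{equation}
\end{theorem}
\begin{proof}
Here $0<\lambda<\theta<1$. Subtract a constant from $\U$ so that $\U_\gamma(x^\star)=0$, and put
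\[
p:=P(x_k),\qquad u:=P(x^\star),\qquad z:=(1-\lambda)p+\lambda u .
\]
Since $\U(u)\le\U_\gamma(x^\star)=0$, the definition \eqref{eq:sc} gives
\begin{equation}\label{eq:gain}
\U(z)\le(1-\lambda)\left(\U(p)-\frac{\lambda\sigma}{2}\norm{p-u}^2\right).
\end{equation}
By \eqref{eq:ipula}, we have $x_{k+1}-z=v+\sqrt{2\eta}\,\Z_k$, where
\[
v:=(1-\theta)(x_k-p)+\theta(y_k-p)+\lambda(p-u).
\]
Apply \eqref{eq:cs} to these three terms with the weights $1$, $\frac{\theta}{1-\theta}$, and $\lambda\gamma\sigma$. By \eqref{eq:id}, the first factor is $(1-\theta)^2+\theta(1-\theta)+(\theta-\lambda)=1-\lambda$, so
\begin{equation}\label{eq:loss}
\frac{\norm{v}^2}{2\gamma}\le(1-\lambda)\left(\frac{\norm{x_k-p}^2}{2\gamma}+\frac{\eta\,\delta_k^2}{2(1-\theta)}+\frac{\lambda\sigma}{2}\norm{p-u}^2\right).
\end{equation}
Now use $z$ as a trial point at $x_{k+1}$, average over $\Z_k$, and add \eqref{eq:gain} to \eqref{eq:loss}. The terms in $\norm{p-u}^2$ cancel, leaving
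\[
\E\left[\U_\gamma(x_{k+1})\mid x_k,y_k\right]\le\U(z)+\frac{\norm{v}^2+2\eta n}{2\gamma}
\le(1-\lambda)\left(\U_\gamma(x_k)+\frac{\eta\,\delta_k^2}{2(1-\theta)}\right)+\theta n .
\]
Taking expectations gives \eqref{eq:gap}.
\end{proof}

Enlarging the constants yields \cite[Theorems~4.1 and~4.2]{GKMA} in their original form.

\begin{corollary}[\textbf{Fixed and adaptive tolerances}]\label{cor:gap}
Let Assumption~\ref{ass:base} hold, let $\eta\in(0,\frac{1}{2L_\gamma})$, and let $\E[\delta_k^2\mid x_k]\le\tau_k^2$ for all $k\in\Nz$. Then $\rho:=1-m_\gamma\eta(1-2L_\gamma\eta)$ lies in $(0,1)$ and, for all $k\in\Nz$,
\begin{align}
a_{k+1}&\le\rho\,a_k+\eta\left(\tfrac12+L_\gamma\eta\right)\tau_k^2+\eta L_\gamma n,\label{eq:rec}\\
a_k&\le\rho^ka_0+\eta\left(\tfrac12+L_\gamma\eta\right)\sum_{j=0}^{k-1}\rho^{k-1-j}\tau_j^2+\eta L_\gamma n\,\frac{1-\rho^k}{1-\rho}.\label{eq:adaptive}
\end{align}
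For a fixed tolerance $\tau_k\equiv\delta$,
\begin{equation}\label{eq:fixed}
a_k\le\rho^ka_0+\frac{\eta(\frac12+L_\gamma\eta)\delta^2+\eta L_\gamma n}{1-\rho}.
\end{equation}
\end{corollary}
\begin{proof}
As $0<\lambda<\theta<\frac12$, we have $0<1-\lambda<\rho<1$. Also $\frac{1}{2(1-\theta)}\le\frac12+\theta$, because $(1-\theta)(1+2\theta)=1+\theta(1-2\theta)\ge1$. Hence \eqref{eq:gap} implies \eqref{eq:rec}. Induction gives \eqref{eq:adaptive}, and summing the geometric series gives \eqref{eq:fixed}.
\end{proof}

The step-size-matched rule \cite[Corollary~4.3]{GKMA} is the case $\delta=c\sqrt\eta$ of \eqref{eq:fixed}.

\begin{remark}[\textbf{No regularity of the envelope is used}]
The proof of Theorem~\ref{thm:gap} needs \eqref{eq:sc} only on segments ending at $u$. For example, let $\U$ equal $\frac\sigma2\norm{\cdot}^2$ on the two coordinate axes of $\R^2$ and $+\infty$ elsewhere, and let $P$ be a measurable selection of minimizers in \eqref{eq:env}. The proof applies unchanged with $u=x^\star=0$, although
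\[
\U_\gamma(s,t)=\tfrac12\min\left\{m_\gamma s^2+L_\gamma t^2,\ L_\gamma s^2+m_\gamma t^2\right\}
\]
is neither convex nor differentiable.
\end{remark}

We turn to the Wasserstein bounds. The \textit{exact chain} uses the same starting point and the same noise as \eqref{eq:ipula}:
\begin{equation}\label{eq:exact}
\ov x_0=x_0,\qquad \ov x_{k+1}=T(\ov x_k)+\sqrt{2\eta}\,\Z_k .
\end{equation}
Our factor $r$ from \eqref{eq:r} lies in $(0,1)$ for every $\eta\in(0,2/L_\gamma)$. The factor used in \cite{GKMA} is $q:=(1-2m_\gamma\eta+L_\gamma^2\eta^2)^{1/2}$, which is less than $1$ exactly on the smaller interval $(0,2m_\gamma/L_\gamma^2)$. The two compare as follows:
\begin{equation}\label{eq:rq}
q^2=(1-\lambda)^2+(\theta^2-\lambda^2)=(\theta-1)^2+2(\theta-\lambda),\qquad\text{so that}\qquad r<q .
\end{equation}

\begin{theorem}[\textbf{Wasserstein transfer}]\label{thm:transfer}
Let Assumption~\ref{ass:base} hold, let $\eta\in(0,2/L_\gamma)$, and let $\E[\delta_k^2]\le\tau_k^2$ for all $k\in\Nz$. Then, for every $s\ge r$ (in particular for $s=q$) and all $k\in\Nz$,
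\begin{align}
\W\left(\Law(x_k),\Law(\ov x_k)\right)&\le\eta\sum_{j=0}^{k-1}s^{k-1-j}\tau_j,\label{eq:transfer}\\
\W\left(\Law(x_k),\pi_\gamma\right)&\le\W\left(\Law(\ov x_k),\pi_\gamma\right)+\eta\sum_{j=0}^{k-1}s^{k-1-j}\tau_j .\label{eq:target}
\end{align}
\end{theorem}
\begin{proof}
Subtracting \eqref{eq:exact} from \eqref{eq:ipula} gives
\[
x_{k+1}-\ov x_{k+1}=T(x_k)-T(\ov x_k)+\theta\bigl(y_k-P(x_k)\bigr),
\]
and the last term has norm $\eta\delta_k$. By Proposition~\ref{prop:contraction} and Minkowski's inequality, $D_k:=(\E\norm{x_k-\ov x_k}^2)^{1/2}$ satisfies $D_{k+1}\le sD_k+\eta\tau_k$. Since $D_0=0$ and $\W(\Law(x_k),\Law(\ov x_k))\le D_k$, induction gives \eqref{eq:transfer}. The triangle inequality gives \eqref{eq:target}.
\end{proof}

An almost sure bound $\delta_k\le\tau_k$ implies our mean-square hypothesis. Thus $s=q$ gives \cite[Theorem~4.5]{GKMA}, and taking also $\tau_k\equiv\delta$ gives \cite[Theorem~4.4]{GKMA}.

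The final theorem of \cite{GKMA} has one more hypothesis, their Assumption~4.7.

\begin{assumption}[\textbf{Exact-chain estimate}]\label{ass:exact}
There are $\ov\rho\in(0,1)$ and $B_{\mathrm{disc}}(\eta)\ge0$ with
\[
\W\left(\Law(\ov x_k),\pi_\gamma\right)\le\ov\rho^{\,k}\,\W\left(\Law(x_0),\pi_\gamma\right)+B_{\mathrm{disc}}(\eta),\qquad k\in\Nz .
\]
\end{assumption}

\begin{theorem}[\textbf{Inexact Wasserstein convergence}]\label{thm:w2}
Let Assumptions~\ref{ass:base} and~\ref{ass:exact} hold, let $\eta\in(0,2/L_\gamma)$, and let $\delta\ge0$ satisfy $\E[\delta_k^2]\le\delta^2$ for all $k\in\Nz$. Then, for every $s\in[r,1)$ and all $k\in\Nz$,
\[
\W\left(\Law(x_k),\pi_\gamma\right)\le\ov\rho^{\,k}\,\W\left(\Law(x_0),\pi_\gamma\right)+B_{\mathrm{disc}}(\eta)+\frac{\eta\delta(1-s^k)}{1-s}.
\]
Consequently, from any initial point $x_0\in\R^n$, or any initial law at finite distance from $\pi_\gamma$,
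\[
\limsup_{k\to\infty}\W\left(\Law(x_k),\pi_\gamma\right)\le B_{\mathrm{disc}}(\eta)+\frac{\eta\delta}{1-s}.
\]
If $\eta<2m_\gamma/L_\gamma^2$, one may take $s=q$, which gives \cite[Theorem~4.9]{GKMA}.
\end{theorem}
\begin{proof}
Put $\tau_j\equiv\delta$ in \eqref{eq:target} and insert Assumption~\ref{ass:exact}. Then let $k\to\infty$. The last claim follows from \eqref{eq:rq}.
\end{proof}

\section{Discussion}\label{sec:discussion}

Both convergence guarantees for iPULA follow from trial points in \eqref{eq:env} and the definition \eqref{eq:sc} of strong convexity. The shorter proofs also strengthen the statements of \cite{GKMA}. The objective-gap bound now covers all step-sizes $\eta<1/L_\gamma$ allowed by the algorithm, with rate $1-m_\gamma\eta$. The Wasserstein bounds cover $\eta<2/L_\gamma$, have the smaller factor $r$, and need the oracle error to be bounded only in mean square.

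We claim the proof as new, but not these rates, which are familiar from smooth optimization \cite{AS,RHY}. Once the regularity of $\U_\gamma$ has been established, \cite{AS} even gives the coefficient $\eta/2$ for $\tau_k^2$ in \eqref{eq:gap}. Ours is larger by the factor $(1-\lambda)/(1-\theta)$, which is below $2$ for the step-sizes of Corollary~\ref{cor:gap} and tends to $1$ as $\eta\to0$.

Finally, Assumption~\ref{ass:exact} is a hypothesis here exactly as it is in \cite{GKMA}. It concerns only the exact chain, and the smooth theory can be used to verify it. For $\eta\le2/(m_\gamma+L_\gamma)$, \cite[Theorem~1]{DK} applied to $\U_\gamma$ gives it with $\ov\rho=1-m_\gamma\eta$ and $B_{\mathrm{disc}}(\eta)=1.65\,(L_\gamma/m_\gamma)\sqrt{\eta n}$; see \cite{PW} for a recent improvement of the discretization bias.

\end{document}
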